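# Exponential Smoothing by Completing a Square: An Elementary Proof of the Limit Theorem for the Smoothing Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

[Sep26] considered exponential smoothers that are linear in a Hilbert embedding, Wasserstein exponential smoothing among them, and obtained a meta-theorem (constant Fréchet mean, geometric decay of residual autocovariances, consistency) and a central limit theorem for the smoothing parameter. We give one short proof of both. An exact comparison between two filters puts the empirical loss in quadratic form everywhere away from $\theta=0$, and the same comparison keeps the minimizer away from $0$. Consistency, the $\sqrt T$ rate and the limit law then follow by completing a square. The only limit theorems used are the weak law of large numbers and the central limit theorem for i.i.d. real variables. Second moments replace the fourth moments assumed before, and the parameter ranges over the whole unit interval. The theorem in [Sep26] closes with an extension to curved geometries; we show by example that this extension is false as stated.

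**Keywords:** exponential smoothing; distributional time series; minimum-Wasserstein estimator; conditional least squares; central limit theorem.

## 1 Introduction

Exponential smoothing forecasts a series by moving the previous forecast a fraction $\theta$ of the way toward each new observation. The fraction is usually fitted by least squares. For real data this is the same as fitting a first-order moving average to the differenced series [Hyn+08], and the large-sample theory is classical. [Han73] proved consistency and asymptotic normality for general linear time-series models, and [YB06] gave a direct proof for ARMA models. For least squares in the first-order moving average, [MF83] proved consistency on the closed parameter interval.

The recursion also makes sense when each observation is a probability distribution. [Mat+26] ran it along Wasserstein geodesics on the line and proved that the minimum-Wasserstein estimator is consistent when restricted to a compact subset of $(0,1)$. [Sep26] carried their results to every smoother that is linear in a Hilbert embedding (Theorem 2 there) and added a central limit theorem (Theorem 4 there). These two statements are the core of that paper's limit theory, and we treat them as a single theorem.

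The proofs of asymptotic normality known to us have two stages. The first establishes consistency, usually by a uniform law of large numbers. The second is a separate local analysis, usually by a Taylor expansion of the score, convergence of the Hessian and a martingale central limit theorem. This is the route of [Sep26]; [Rob06] describes it for conditional sums of squares in general. For exponential smoothing, one expansion does the work of both stages.

**Contributions.**

1. **A one-stage proof (Sections 3–4).** We derive the theorem from three short lemmas, using no ergodic theorem, mixing condition, argmin theorem or martingale limit theorem. The complete proof is Appendix A, and it relies on no result of [Sep26] or [Mat+26].

2. **Weaker hypotheses (Section 3).** Finite variance suffices, and no neighbourhood of $\theta=0$ has to be removed from the parameter space.

3. **The curved extension (Section 5).** The last sentence of [Sep26, Theorem 4] asserts that the limit persists under a bounded-geometry assumption. We give a counterexample with arbitrarily small distortion.

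Several ingredients are borrowed. The factorized form of the limiting loss appears in [Mat+26, Theorem 1], and parts (1)–(2) of our Theorem 1 are routine computations corresponding to their Propositions 2–3. Reduction to sample autocovariances of the innovations is standard in ARMA theory (see [Mik+95]), as is squaring and summing an autoregression (see [PM07]). Comparing a minimizer with the vertex of a parabola is the last step in the proof of [Vaa98, Theorem 5.23], and blocking goes back to [Ber27]. Our contribution is to obtain the quadratic expansion globally, before consistency is known, and to handle the boundary with the same identity.

## 2 Background

### 2.1 Hilbert-linear smoothers

The observations $\nu_t$ and forecasts $\mu_t^\theta$ lie in a space $(\mathcal M,d_{\mathcal M})$. We use the model of [Sep26, Assumption 1].

**Assumption 1** (Hilbert-linear model)**.** There is a map $\iota$ from $\mathcal M$ to a separable real Hilbert space $\mathcal H$ with $d_{\mathcal M}(\mu,\nu)=\|\iota(\mu)-\iota(\nu)\|$. The images $w_t=\iota(\nu_t)$ and $u_t^\theta=\iota(\mu_t^\theta)$ satisfy

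$$u_0^\theta=\iota(\mu_0),\qquad u_t^\theta=(1-\theta)u_{t-1}^\theta+\theta w_t,\qquad w_t=u_{t-1}^{\theta_*}+F_t. \tag{1}$$

Here $\mu_0$ is deterministic, $\theta_*\in(0,1)$, and the $F_t$ are i.i.d. and centred with $0<\sigma^2:=\mathbb E\|F_t\|^2<\infty$.

The condition $\sigma^2>0$ is implicit in [Sep26], since otherwise the loss vanishes identically. Other initializations are covered by Remark 1. We write $\Sigma_F$ for the covariance operator of $F_t$ and put

$$\tau^2:=\mathbb E\langle F_1,F_2\rangle^2=\operatorname{Tr}(\Sigma_F^2)\le\sigma^4 .$$

### 2.2 The estimator

The forecast errors and the loss are

$$e_t^\theta=w_t-u_{t-1}^\theta,\qquad L_T(\theta)=\frac1T\sum_{t=1}^T\|e_t^\theta\|^2 .$$

In particular $e_t^{\theta_*}=F_t$. The loss is a polynomial in $\theta$, and $\hat\theta_T$ denotes any measurable minimizer over $[0,1]$. The proof shows that, with probability tending to one, all minimizers lie in any given neighbourhood of $\theta_*$. Minimizing over $(0,1)$, as in [Sep26], therefore gives the same asymptotics.

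Throughout we abbreviate

$$a=1-\theta,\qquad b=1-\theta_*,\qquad h=\theta-\theta_*,\qquad \kappa(\theta)=\frac{\sigma^2}{1-a^2}=\frac{\sigma^2}{\theta(2-\theta)} .$$

## 3 The limit theorem

**Theorem 1** (Meta-theorem and central limit theorem)**.** *Under Assumption 1:*

1. (Fréchet mean) *every $\nu_t$ has Fréchet mean $\mu_0$;*
2. (Autocovariance decay) *for each $\theta\in(0,1)$ there is $C_\theta<\infty$ such that $|\mathbb E\langle e_t^\theta,e_s^\theta\rangle|\le C_\theta(1-\theta)^{|t-s|}$ for all $s,t$;*
3. (Consistency) *$\hat\theta_T\xrightarrow{p}\theta_*$;*
4. (Limit law) *with $D=\sum_{k\ge0}b^kF_{-k}$, formed from a two-sided extension of the innovations,*

$$\sqrt T(\hat\theta_T-\theta_*)\xrightarrow{d}\mathcal N(0,V),\qquad V=\frac{\mathbb E\langle D,\Sigma_FD\rangle}{(\mathbb E\|D\|^2)^2}=\theta_*(2-\theta_*)\,\frac{\operatorname{Tr}(\Sigma_F^2)}{(\operatorname{Tr}\Sigma_F)^2}.$$

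*For isotropic innovations in $\mathbb R^d$ this is $V=\theta_*(2-\theta_*)/d$.*

Parts (1)–(3) are Theorem 2 of [Sep26]. Part (4) is the Hilbert statement of Theorem 4 there, without the hypothesis $\mathbb E\|F_t\|^4<\infty$. The proof (Appendix A.4) rests on the three lemmas of the next section.

## 4 A quadratic form for the loss

### 4.1 Comparing two filters

The first lemma is deterministic and holds for any data.

**Lemma 1** (Comparison)**.** *For two filters with a common start and parameters $\theta\in(0,1]$ and $\phi\in[0,1]$,*

$$e_t^\theta=e_t^\phi-(\theta-\phi)\sum_{k=1}^{t-1}a^{k-1}e_{t-k}^\phi, \tag{2}$$

*and consequently*

$$L_T(\theta)\le\Big(1+\frac{|\theta-\phi|}{\theta}\Big)^2L_T(\phi). \tag{3}$$

Taking $\phi=\theta_*$ in (2) expresses every forecast error through the innovations. Taking $\phi\le\theta$ in (3) shows that lowering the parameter can reduce the loss by a factor of at most four.

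### 4.2 The global expansion

Define the sample autocovariances of the innovations, and a weighted sum of them, by

$$c_k=\frac1T\sum_{t=k+1}^T\langle F_{t-k},F_t\rangle\quad(k\ge0),\qquad m_T=\sum_{k\ge1}b^{k-1}c_k .$$

**Lemma 2** (Quadratic form)**.** *We have $L_T(\theta_*)\xrightarrow{p}\sigma^2$ and $m_T=O_p(T^{-1/2})$. For each $\epsilon\in(0,\theta_*)$,*

$$L_T(\theta)=L_T(\theta_*)-2h\,m_T+h^2\big(\kappa(\theta)+o_p(1)\big), \tag{4}$$

*where the $o_p(1)$ term is uniform over $\theta\in[\epsilon,1]$.*

The error in (4) carries the factor $h^2$ on the entire interval. This is why one formula serves both at distance $1$ and at distance $T^{-1/2}$ from $\theta_*$.

**Lemma 3** (The linear coefficient)**.** $\sqrt T\,m_T\xrightarrow{d}\mathcal N(0,v)$, *where* $v=\tau^2/(1-b^2)$.

The lemmas are proved in Appendices A.1–A.3.

*Proof idea for Theorem 1(3)–(4).* Since $\kappa(\theta)\to\infty$ as $\theta\to0$, the loss at a small fixed $\epsilon$ exceeds $4L_T(\theta_*)$, and (3) then excludes all of $[0,\epsilon]$. On $[\epsilon,1]$, (4) places the minimizer at $h=m_T/\kappa(\theta_*)+o_p(T^{-1/2})$. Lemma 3 gives its law. Full detail is in Appendix A.4. □

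**Remark 1** (What the argument uses)**.** Apart from Lemma 3, the proof of parts (3)–(4) uses only three properties of the sequence $e_t^{\theta_*}$ and its sample autocovariances:

$$c_0\xrightarrow{p}\sigma^2>0,\qquad \sup_{k\ge1}\mathbb E|c_k|=O(T^{-1/2}),\qquad \sup_t\mathbb E\|e_t^{\theta_*}\|<\infty .$$

This has two consequences.

1. *Initialization is immaterial.* Suppose the fitted filters start at $\iota(\mu_0)-z$ with $\mathbb E\|z\|^2<\infty$. Then $e_t^{\theta_*}=F_t+b^{t-1}z$. By Cauchy–Schwarz, each $c_k$ changes by $O(1/T)$ in $L^1$, uniformly in $k$. So does $m_T$, and parts (3)–(4) are unaffected.
2. *The rate does not need independence.* In the model of [Mat+26], the $F_t$ are martingale differences with bounded fourth moments. The conditional expectations of $\|F_t\|^2$ are deterministic and bounded, with a positive Cesàro limit. Orthogonality of martingale differences gives the three properties, so $\hat\theta_T$ is $\sqrt T$-consistent in that model too, without the restriction to a compact subset of $(0,1)$.

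## 5 Curved geometries: the extension fails

The bounded-geometry assumption of [Sep26, Assumption 2] replaces the isometry by a bi-Lipschitz chart $\iota:K\to\mathcal H$ on a geodesically convex set containing the iterates. The chart residuals $F_t=\iota(\nu_t)-\iota(\mu_{t-1}^{\theta_*})$ are i.i.d., centred and square integrable. For every $\nu\in K$ and $\theta\in(0,1)$, the barycentric update $G$ toward $\nu$ with weight $\theta$ must satisfy

$$\big\|\iota G(\mu)-\iota G(\mu')-(1-\theta)(\iota\mu-\iota\mu')\big\|\le\eta(1-\theta)\|\iota\mu-\iota\mu'\|\qquad(\mu,\mu'\in K). \tag{5}$$

Finally, $(1-\theta)(1+\eta)<1$ is required. The claim is that the normal limit survives, with variance $V(1+O(\eta))$.

There are now two possible losses. The estimator in [Sep26] is defined by the metric loss, built from $d_{\mathcal M}$, while the proof of the central limit theorem works with the chart loss, built from $\|\iota(\cdot)-\iota(\cdot)\|$. The claim fails for both.

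**Proposition 1** (Failure under bounded geometry)**.** *Let $\theta_*=2/3$. For arbitrarily small $\eta>0$ there is a Gaussian location model of bounded geometry, with $\mathcal H=\mathbb R$, bounded residuals and bi-Lipschitz constant at most $1+\eta$, in which:*

1. *the minimizer of the metric loss is inconsistent;*
2. *for the minimizer of the chart loss, $\sqrt T(\hat\theta_T-\theta_*)$ has no nondegenerate normal limit.*

*Both statements hold for minimization over any closed interval in $[0,1]$ with $\theta_*$ in its interior, in particular over one on which $(1-\theta)(1+\eta)<1$.*

The proof is in Appendix B. Part (1) also contradicts the consistency assertion of [Sep26, Theorem 3].

**Remark 2** (The case $\eta=0$)**.** If $(1-\theta)(1+\eta)<1$ is demanded for every $\theta\in(0,1)$, then $\eta=0$. Taking $\mu'=\nu$ in (5) shows that the update is then affine in the chart, so Theorem 1 proves the claim for the chart loss.

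For the metric loss it remains false. Take the laws $\mathcal N(x,I_2)$, the chart $\iota(x)=(x_1,x_2/2)$ and standard normal chart residuals, so that $V=\frac12\theta_*(2-\theta_*)$. In the isometric coordinate $x$ the innovations have covariance $\operatorname{diag}(1,4)$, and Theorem 1 gives the limiting variance $\frac{17}{25}\theta_*(2-\theta_*)$.

## 6 Discussion

**Merits.** Table 1 lists what replaces each component of the two-stage proof. All the uniformity in $\theta$ comes from bounding geometric series term by term. The dimension of $\mathcal H$ plays no role, so the argument is also a self-contained treatment of ordinary scalar exponential smoothing.

Table 1: Ingredients of the two proofs.

| Task | Two-stage proof, as in [Sep26] | Present proof |
|---|---|---|
| Consistency | Uniform law for dependent data; argmin theorem | Expansion (4) |
| Linearization | Taylor expansion of the score; ergodic limit and local control of the Hessian | Expansion (4) again |
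| Parameters near $0$ | Not treated | Inequality (3) |
| Gaussian limit | Martingale central limit theorem | I.i.d. central limit theorem and Pythagoras |
| Moments assumed | Four | Two |

**Limitations.** The proof is short because the filter is a first-order linear recursion. It does not replace the general ARMA theory of [Han73; YB06], where the sufficiency of finite variance for scalar series was already known. Nor do we offer a corrected curved theorem. Proposition 1 shows that one would need further hypotheses; smoothness of the chart and centring of the innovations in the geometry of the loss are natural candidates.

## A Proofs for Sections 3 and 4

We use one fact about the innovations repeatedly.

**(O)** *The variables $\langle F_i,F_j\rangle$, $i<j$, are centred and uncorrelated, each with variance $\tau^2$.*

Indeed, for two distinct pairs some index occurs only once, and integrating out that $F$ first gives zero.

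### A.1 Proof of Lemma 1 (comparison)

The difference $\Delta_t=u_t^\theta-u_t^\phi$ satisfies $\Delta_0=0$ and $\Delta_t=a\Delta_{t-1}+(\theta-\phi)e_t^\phi$. Solving this recursion and using $e_t^\theta=e_t^\phi-\Delta_{t-1}$ gives (2).

Delaying a sequence in $\mathcal H^T$ by $k$ steps, with zeros in front, does not increase its norm. Since $\sum_{k\ge1}a^{k-1}=1/\theta$, the triangle inequality in $\mathcal H^T$ gives (3). □

### A.2 Proof of Lemma 2 (quadratic form)

Let $D_t=\sum_{j=1}^ta^{t-j}F_j$, with $D_0=0$. By (2) with $\phi=\theta_*$,

$$e_t^\theta=F_t-hD_{t-1}. \tag{6}$$

Hence

$$L_T(\theta)=c_0-2h\,m(\theta)+h^2A(\theta), \tag{7}$$

where

$$m(\theta)=\frac1T\sum_{t=1}^T\langle D_{t-1},F_t\rangle=\sum_{k\ge1}a^{k-1}c_k,\qquad A(\theta)=\frac1T\sum_{t=1}^T\|D_{t-1}\|^2 .$$

Here $m(\theta_*)=m_T$, and $L_T(\theta_*)=c_0\xrightarrow{p}\sigma^2$ by the weak law of large numbers. Put $r=1-\epsilon$, so that $a,b\in[0,r]$ for $\theta\in[\epsilon,1]$.

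*The linear term.* Let $B=\sum_{k\ge1}kr^{k-2}|c_k|$. By (O), $\mathbb E|c_k|\le\tau/\sqrt T$ for $k\ge1$, so $B=O_p(T^{-1/2})$. Comparing term by term,

$$|m(\theta)|\le B,\qquad |m(\theta)-m_T|\le|h|\,B. \tag{8}$$

*The quadratic term.* Squaring $D_t=aD_{t-1}+F_t$ and averaging over $t\le T$ gives

$$(1-a^2)A(\theta)=c_0+2a\,m(\theta)-\|D_T\|^2/T .$$

Now $\|D_T\|\le\sum_{j\le T}r^{T-j}\|F_j\|$, a bound that is free of $\theta$ and has mean at most $\sigma/\epsilon$. The right side is therefore $\sigma^2+o_p(1)$ uniformly. Since $1-a^2\ge\epsilon$, we get $A(\theta)=\kappa(\theta)+o_p(1)$ uniformly.

By (8), replacing $m(\theta)$ by $m_T$ in (7) costs at most $2h^2B$. This proves (4). □

### A.3 Proof of Lemma 3 (the linear coefficient)

Write $N_T=Tm_T=\sum_{1\le i<j\le T}b^{j-i-1}\langle F_i,F_j\rangle$. By (O),

$$v_T:=\frac{\mathbb EN_T^2}{T}=\tau^2\sum_{k=1}^{T-1}\Big(1-\frac kT\Big)b^{2k-2}\ \uparrow\ v .$$

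Fix $n$ and cut $\{1,\dots,T\}$ into $\lfloor T/n\rfloor$ consecutive blocks of length $n$ and a remainder. Let $N_T'$ retain the terms of $N_T$ whose two indices lie in the same complete block. It is a sum of $\lfloor T/n\rfloor$ independent copies of $N_n$, so $N_T'/\sqrt T\xrightarrow{d}\mathcal N(0,v_n)$ by the i.i.d. central limit theorem.

By (O), the discarded terms are orthogonal to the retained ones, so $\mathbb E(N_T-N_T')^2/T\to v-v_n$. Thus, for real $x$,

$$\limsup_{T\to\infty}\Big|\mathbb E\exp\big(\mathrm ixN_T/\sqrt T\big)-\exp(-x^2v_n/2)\Big|\le|x|\sqrt{v-v_n}.$$

Let $n\to\infty$. □

### A.4 Proof of Theorem 1 (limit theorem)

*(1) Fréchet mean.* By (1), $w_t=\iota(\mu_0)+\theta_*\sum_{j<t}F_j+F_t$ has mean $\iota(\mu_0)$. Hence

$$\mathbb E\,d_{\mathcal M}^2(\rho,\nu_t)=d_{\mathcal M}^2(\rho,\mu_0)+\mathbb E\,d_{\mathcal M}^2(\mu_0,\nu_t),$$

which is minimized at $\rho=\mu_0$.

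*(2) Autocovariance.* By (6), for $s<t$,

$$\mathbb E\langle e_t^\theta,e_s^\theta\rangle=a^{t-s}\big(h^2\,\mathbb E\|D_{s-1}\|^2-h\sigma^2/a\big),\qquad \mathbb E\|e_s^\theta\|^2=\sigma^2+h^2\,\mathbb E\|D_{s-1}\|^2 .$$

The claim follows because $\mathbb E\|D_{s-1}\|^2\le\kappa(\theta)$.

*(3) Consistency.* Choose $\epsilon\in(0,\theta_*)$ so small that $(\theta_*-\epsilon)^2\kappa(\epsilon)>3\sigma^2$. By Lemma 2, $L_T(\epsilon)>4L_T(\theta_*)$ with probability tending to one. On that event (3) gives

$$L_T(\phi)\ge\tfrac14L_T(\epsilon)>L_T(\theta_*)\qquad\text{for all }\phi\in[0,\epsilon],$$

so every minimizer lies in $[\epsilon,1]$.

Put $\hat h=\hat\theta_T-\theta_*$. Since $\kappa\ge\sigma^2$, (4) shows that with probability tending to one every minimizer satisfies

$$0\ge L_T(\hat\theta_T)-L_T(\theta_*)\ge-2|\hat h|\,|m_T|+\tfrac12\sigma^2\hat h^2 ,$$

and so $|\hat h|\le4|m_T|/\sigma^2$. Therefore $\hat h=O_p(T^{-1/2})$.

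*(4) Limit law.* Let $\kappa_*=\kappa(\theta_*)$ and $g=m_T/\kappa_*$. Both $\hat h$ and $g$ are $O_p(T^{-1/2})$, so both $\theta_*+\hat h$ and $\theta_*+g$ lie in $[\epsilon,1]$ with probability tending to one. For $h\in\{\hat h,g\}$, (4) and the continuity of $\kappa$ give

$$L_T(\theta_*+h)-L_T(\theta_*)=\kappa_*(h-g)^2-\kappa_*g^2+o_p(1/T).$$

Since $L_T(\theta_*+\hat h)\le L_T(\theta_*+g)$, it follows that $(\hat h-g)^2=o_p(1/T)$. By Lemma 3,

$$\sqrt T\,\hat h=\sqrt T\,m_T/\kappa_*+o_p(1)\xrightarrow{d}\mathcal N(0,v/\kappa_*^2).$$

Finally, $D$ has covariance operator $\Sigma_F/(1-b^2)$. Thus $\mathbb E\|D\|^2=\kappa_*$ and $\mathbb E\langle D,\Sigma_FD\rangle=v$, and $v/\kappa_*^2=(1-b^2)\tau^2/\sigma^4$. These are the two stated forms of $V$. In the isotropic case $\tau^2/\sigma^4=1/d$. □

## B Proof for Section 5

This appendix proves Proposition 1 and is not needed for Theorem 1.

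*Construction.* Let $K$ consist of the translates of a standard Gaussian along a fixed line. In the 2-Wasserstein metric, $K$ is isometric to $\mathbb R$, and the update is $x\mapsto(1-\theta)x+\theta y$. For $0<\delta<1/10$ take the chart

$$\iota(x)=x-2\delta\operatorname{dist}(x,\mathbb Z).$$

Its slopes are $1\pm2\delta$. Put $1+\eta=(1+2\delta)/(1-2\delta)$. The chart is $(1+\eta)$-bi-Lipschitz. In the chart, the update is piecewise linear with slopes between $(1-\theta)/(1+\eta)$ and $(1-\theta)(1+\eta)$, so (5) holds.

Let $\xi_t$ be i.i.d. with values $\pm3/2$ and mean $\delta$. Starting from $x_0=0$, generate observations $y_t$ and states $x_t$ by

$$y_t=x_{t-1}+\xi_t,\qquad x_t=x_{t-1}+\tfrac23\xi_t .$$

Then $x_t\in\mathbb Z$ and $y_t\in\mathbb Z+\frac12$. The chart residuals are therefore $F_t=\xi_t-\delta$, which are i.i.d., bounded and centred.

*(1) The metric loss.* Fix $\theta\in(0,1]$. By (2), the forecast error in the coordinate $x$ is $(F_t-hD_{t-1})+\beta_t$, where

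$$\beta_t=\delta\Big(1-h\sum_{k=1}^{t-1}a^{k-1}\Big)\longrightarrow\frac{\delta\theta_*}{\theta}.$$

The cross term in the loss is a linear combination of $F_1,\dots,F_T$ with coefficients $O(1/T)$, so it tends to zero in $L^2$. With Lemma 2 this gives

$$L_T(\theta)\xrightarrow{p}Q(\theta):=\sigma^2+h^2\kappa(\theta)+(\delta\theta_*/\theta)^2 .$$

Since $Q'(\theta_*)=-2\delta^2/\theta_*<0$, the parameter interval contains a $\theta_1>\theta_*$ with $Q(\theta_1)<Q(\theta_*)$. By (3) and minimality,

$$L_T(\theta_*)\le\big(1+|\hat h|/\theta_*\big)^2L_T(\hat\theta_T)\le\big(1+|\hat h|/\theta_*\big)^2L_T(\theta_1).$$

Hence $|\hat h|$ exceeds a positive constant with probability tending to one.

*(2) The chart loss.* Write $\tilde L_T$ for this loss and $\hat\theta_T=\theta_*+\hat h$ for its minimizer. Suppose that $\sqrt T\hat h$ has a nondegenerate normal limit. Then $\hat h\xrightarrow{p}0$ and $\mathbb P(\hat h=0)\to0$.

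At time $t$ the filter is at $x_t+hY_t$, where $Y_t=\sum_{j=1}^ta^{t-j}\xi_j$. For $|h|\le1/15$ we have $a\le2/5$, so $|hY_t|<1/2$ and $Y_t$ has the sign of $\xi_t$. The next chart error is then $F_{t+1}-hY_t+2\delta|h||Y_t|$. Expanding its square gives

$$\tilde L_T(\theta)-\tilde L_T(\theta_*)\ge2|h|\big(2\delta\,q_T(\theta)-|p_T(\theta)|\big),\qquad (p_T,q_T)=\frac1T\sum_{t=1}^{T-1}(Y_t,|Y_t|)\,F_{t+1}. \tag{9}$$

Because $|Y_t|=\operatorname{sign}(\xi_t)Y_t$, both $p_T$ and $q_T$ are polynomials in $a$ on this range. Their coefficients are averages of bounded martingale differences, and so are uniformly $O(T^{-1/2})$ in $L^2$. As in (8), the two functions have Lipschitz constants $O_p(T^{-1/2})$. Consequently

$$\sqrt T\,(p_T,q_T)(\hat\theta_T)=\sqrt T\,(p_T,q_T)(\theta_*)+o_p(1).$$

On the right we may replace $Y_t$ by the stationary sequence $\bar Y_t=\sum_{k\ge0}3^{-k}\xi_{t-k}$, at a cost $O(T^{-1/2})$. We now use the theorem of [Bil61]: if $Z_t$ is a stationary, ergodic, square-integrable real martingale-difference sequence, then $T^{-1/2}\sum_{t\le T}Z_t\xrightarrow{d}\mathcal N(0,\mathbb EZ_1^2)$. Applied to linear combinations of $\bar Y_tF_{t+1}$ and $|\bar Y_t|F_{t+1}$, it shows that $\sqrt T(p_T,q_T)(\hat\theta_T)$ has a centred bivariate normal limit. The limit is nonsingular, because $\bar Y_t$ takes both signs and so $\bar Y_t$ and $|\bar Y_t|$ are linearly independent.

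This limit gives positive mass to the open cone $\{(p,q):2\delta q>|p|\}$. Whenever $(p_T,q_T)(\hat\theta_T)$ lies in that cone and $|\hat h|\le1/15$, inequality (9) and minimality force $\hat h=0$. Thus $\liminf_T\mathbb P(\hat h=0)>0$, a contradiction. □
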